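# Provable Adaptation across Multiway Domains at Any Representation Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study zero-shot domain adaptation in the multiway model of Feng, Han and Du. Domains are indexed by $[d]^M$, they share a representation of width $p$, and each coordinate of the domain-specific linear layer is a tensor of rank at most $K$. The learner sees $n$ examples from each of $T$ random domains. The known guarantee needs about $p^2KdM^2/\varepsilon^2$ domains for average excess risk $\varepsilon$, and it contains a term of order $n^{-1/4}$. We show that $O(KdM\log(eM)/\varepsilon^2)$ domains suffice for every width $p$. The only other error term is the Gaussian complexity of the representation class on the pooled $nT$ examples. The bound holds even for $n=1$ and requires no task diversity, strong convexity or realizability. For well-specified models we obtain faster rates in $T$. A lower bound shows that our rate for Lipschitz losses is minimax optimal up to logarithmic factors.

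## 1 Introduction

A dataset is often described by the levels of several factors, such as the site, the device and the weather. With $M$ factors of $d$ levels each there are $d^M$ domains, and few of them can be visited. In zero-shot domain adaptation (ZSDA), the learner must predict in the remaining domains from their factor levels alone.

Feng, Han and Du [15] gave a finite-sample theory for this problem. Their predictor in domain $t\in[d]^M$ is $x\mapsto\langle w_t,\phi(x)\rangle$. The representation $\phi\in\Phi$ takes values in $\mathbb R^p$, and each of the $p$ arrays $t\mapsto w_{t,j}$ has rank at most $K$. Suppose that the loss is $L$-Lipschitz, $\|w_t\|\le W$ and $\|\phi(x)\|\le D_{\mathcal X}$. Their main theorem bounds the average excess risk by a data-dependent completion residual plus

$$
LWD_{\mathcal X}\,p\sqrt{\frac{KdM^2\log(8ed)+\log(p/\delta)}{T}}+\tilde O\!\left(\Big(\frac{C(\mathcal W)}{n}+\frac{C(\Phi)}{nT}\Big)^{1/4}\right).\tag{1}
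$$

Here $C(\mathcal W)$ and $C(\Phi)$ are the complexities of the two layers, scaled so that the Gaussian complexity $\mathfrak G_{nT}(\Phi)$ is of order $\sqrt{C(\Phi)/(nT)}$. The theorem assumes realizability, strong convexity and a task diversity condition.

The linear layer has $pKdM$ parameters. A sharper parameter count could therefore reduce the factor $p$ in (1) to $\sqrt p$, but it would still ask for more domains than features. Since new domains are the expensive resource, we ask:

> **Must the number of source domains grow with the width of the representation?**

### 1.1 Our Contributions

It need not. Write $v=KdM\log(eM)$. In this summary we suppress the norm bounds, the constants of the loss and the confidence level.

- **A bound for every width.** For all $p,n\ge1$, our estimator has average excess risk
$$O\Big(\sqrt{v/T}+\mathfrak G_{nT}(\Phi)\Big).$$
Compared with (1), the factor $p$, the residual and the term $C(\mathcal W)/n$ disappear. The exponent $1/4$ becomes $1/2$, and $M^2\log d$ becomes $M\log M$. Realizability, strong convexity and diversity are all dropped. The width can enter only through $\mathfrak G_{nT}(\Phi)$, which is reduced by sampling more in the domains already visited.

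- **Fast rates in the number of domains.** In a well-specified model, the same estimator achieves
$$\tilde O\Big(\min\Big\{\sqrt{\frac vT},\ \frac{\sqrt p\,v}{T}\Big\}+\sqrt{\frac v{nT}}+\mathfrak G_{nT}(\Phi)\Big).\tag{2}$$
For the squared and logistic losses, the first term improves to $\tilde O(v/T)$ for every $p$.

- **A matching lower bound.** Every term of (2), including both branches of the minimum, is necessary up to logarithmic factors when $KdM\le T\le dM\,d^{M/2}/18$. We also show that independence of $p$ fails without the common input distribution that is part of the model in [15].

## 2 Related Work

Bounds for learning a shared representation include those of Maurer, Pontil and Romera-Paredes [23], Du et al. [14], and Tripuraneni, Jordan and Jin [30]. Their transfer guarantees use labeled target data. The closest work to ours is [15], whose model we keep. Li and Zhang [21] later gave an efficient, minimax optimal method for linear regression with a Tucker low-rank coefficient tensor. They use a structured set of source domains and eigenvalue conditions, and they learn no nonlinear representation. Simchowitz, Gupta and Zhang [24] study bilinear prediction on combinations of two factors that lie outside the training support. Neither result covers the present model.

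Polynomial sign patterns were used to bound the complexity of low-rank matrices by Srebro, Alon and Jaakkola [25], and of tensor models in [15] and by Khavari and Rabusseau [20]. Zhang and Kileel [32] bound covering numbers of low-rank tensors. These bounds count parameters, so they give a complexity of at least $pKdM$ for the whole linear layer. We use such a count only for a single coordinate (Lemma 4.1), and claim no novelty for that step. Measuring a structured set of directions by the VC dimension of its halfspaces also appears in Depersin [13].

Our estimator follows the chained mean estimator of Bartl and Mendelson [3], with truncation in the style of Catoni [11]. We apply it in a metric that pairs every source domain with every observed input. The analysis uses Maurer's chain rule [22]. The fast rates use relative margin inequalities as in Bartlett [4], and the smooth case is closely related to the optimistic rates of Srebro, Sridharan and Tewari [26].

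## 3 Preliminary and Overview

**Notation.** Let $I=[d]^M$ with $d\ge2$, and put
$$D=d^M,\qquad N=nT,\qquad v=KdM\log(eM),\qquad \Lambda=LWD_{\mathcal X}.$$
For a confidence parameter $\delta\in(0,1)$, put $u=\log(4/\delta)$. Rank means real CP rank. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix. The letters $C,c$ denote positive absolute constants that may change between occurrences. Arrays denoted by $g$ have independent standard Gaussian entries. To avoid measurability questions, we take $\Phi$ to be countable.

### 3.1 Problem Setup

Domain $t\in I$ has a distribution $\mathcal D_t$ on $\mathcal X\times\mathbb R$. The source domains $t_1,\dots,t_T$ are drawn uniformly from $I$, either with or without replacement. Each supplies $n$ independent examples. We list the data as $(\tau_i,x_i,y_i)_{i\le N}$, where $\tau_i$ is the domain of example $i$. The classes of linear layers and predictors are

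$$
\mathcal H=\{w:I\to\mathbb R^p:\ \|w_t\|\le W\ \text{for all }t,\ \operatorname{rank}(w_{\cdot,j})\le K\ \text{for all }j\},
$$
$$
\mathcal F=\{(t,x)\mapsto\langle w_t,\phi(x)\rangle:\ w\in\mathcal H,\ \phi\in\Phi\}.
$$

Subtracting $\ell(0,y)$ from the loss changes no excess risk, so in the upper bounds we assume $\ell(0,y)=0$. With $L_t(f)=\mathbb E_{\mathcal D_t}\ell(f(t,x),y)$, define

$$
R(f)=\frac1D\sum_{t\in I}L_t(f),\qquad R_T(f)=\frac1T\sum_{s=1}^TL_{t_s}(f),\qquad \mathcal E(f)=R(f)-\inf_{f'\in\mathcal F}R(f').
$$

In the realizable case, $\mathcal E$ is the average excess risk bounded in (1).

**The estimator.** Pair every source domain with every observed input, and define the *grid seminorm*

$$
\|f\|_\times^2=\frac1{TN}\sum_{s=1}^T\sum_{i=1}^Nf(t_s,x_i)^2 .
$$

Consider sequences of sets $\mathcal F_k\subset\mathcal F$ with $|\mathcal F_0|=1$ and $|\mathcal F_k|\le2^{2^k}$, and let $\pi_kf$ be a nearest point to $f$ in $\mathcal F_k$. Choose a sequence that minimizes

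$$
\gamma=\sup_{f\in\mathcal F}\sum_{k\ge0}2^{k/2}\|f-\pi_kf\|_\times
$$

up to a factor of two. All these choices are made by a rule that depends only on the seminorm.

Let $k_0$ be the least $k\ge1$ with $2^k\ge u$, and let $k_1=\max\{k_0,\lceil\log_2N\rceil\}$. Put $f_{k_0-1}=0$, and $f_k=\pi_kf$ for $k\ge k_0$. Write $\operatorname{clip}_b$ for projection onto $[-b,b]$, and set $b_k(f)=L\|f_k-f_{k-1}\|_\times\sqrt{N/2^k}$. The estimator $\hat f$ minimizes

$$
\hat R(f)=\sum_{k=k_0}^{k_1}\frac1N\sum_{i=1}^N\operatorname{clip}_{b_k(f)}\Big(\ell(f_k(\tau_i,x_i),y_i)-\ell(f_{k-1}(\tau_i,x_i),y_i)\Big)\tag{3}
$$

over $\mathcal F$. A minimizer exists because $\hat R$ takes finitely many values. Without clipping, (3) would be the empirical risk of a fine approximation to $f$. As in [15], the guarantees are statistical, and we do not claim computational efficiency.

**Notion of Complexity.** For a class $\mathcal G$ of scalar or vector functions and points $x_1,\dots,x_k$, let

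$$
\hat{\mathfrak G}_k(\mathcal G)=\frac1k\,\mathbb E_g\sup_{a\in\mathcal G}\sum_{i\le k}\langle g_i,a(x_i)\rangle .
$$

Its expectation over random points is $\mathfrak G_k(\mathcal G)$. For a scalar class, $\operatorname{fat}_\eta(\mathcal G)$ is the largest $k$ for which there are points $x_i$ and thresholds $r_i$ with the following property: for every $\sigma\in\{\pm1\}^k$, some $a\in\mathcal G$ satisfies $\sigma_i(a(x_i)-r_i)\ge\eta$ for all $i\le k$.

## 4 Theoretical Results

We first show that $\hat f$ is nearly optimal on the source domains. We then pass to all domains, one input $x$ at a time. Neither step tries to recover $w$ or $\phi$, which is why diversity and strong convexity are unnecessary. Proofs are in Appendix A.

**Assumption 4.1.**

1. All $\mathcal D_t$ have the same input marginal $\mathbb P_x$.
2. For every $y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz on $[-WD_{\mathcal X},WD_{\mathcal X}]$.
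3. $\|\phi(x)\|\le D_{\mathcal X}$ for all $\phi\in\Phi$ and $x\in\mathcal X$.

All three conditions are assumed in [15], and they are in force throughout this section. The conditional laws of the labels are arbitrary. Only the fast rates need the next definition.

**Definition 4.1.** The problem is *well specified* if some $f^*\in\mathcal F$ satisfies

$$
\rho_{t,x}(a):=\mathbb E\big[\ell(a,y)-\ell(f^*(t,x),y)\mid t,x\big]\ge0
$$

for all $t$, almost all $x$, and all $|a|\le WD_{\mathcal X}$. It is *$\beta$-smooth* if, in addition, each $\sqrt{\rho_{t,x}}$ is $\sqrt\beta$-Lipschitz.

For example, the absolute loss is well specified when a conditional median lies in $\mathcal F$. The squared loss with bounded labels is $1$-smooth when the conditional mean lies in $\mathcal F$. The logistic loss is $1/8$-smooth when the log-odds lie in $\mathcal F$, because $\rho\ge0$ and $\rho''\le1/4$ on $\mathbb R$ imply $(\rho')^2\le\rho/2$.

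### 4.1 Learning Common Representation

We begin with a single coordinate of the linear layer.

**Lemma 4.1.** Let $B:\mathbb R^I\to\mathbb R^k$ be linear, and let $\mathcal C$ be the image under $B$ of the tensors of rank at most $K$. Then
$$Z(g)=\sup\{\langle g,a\rangle:a\in\mathcal C,\ \|a\|\le1\}$$
satisfies $\mathbb EZ(g)^2\le Cv$.

The $p$ coordinates share one norm budget. On the grid, the norm of a product $w_{t,j}\phi_j(x)$ is the product of the norms of its two factors. Cauchy–Schwarz then lets us combine all $p$ coordinates at the cost of one. For fixed source domains, define

$$
S(x_1,\dots,x_k)=\frac1{\sqrt T}\,\mathbb E_g\sup_{f\in\mathcal F}\sum_{s\le T}\sum_{i\le k}g_{si}f(t_s,x_i).
$$

**Lemma 4.2.** For all $T$, all domains $t_1,\dots,t_T$ and all inputs $x_1,\dots,x_k$,

$$
S(x_1,\dots,x_k)\le CW\Big(D_{\mathcal X}\sqrt{vk}+k\min\{\hat{\mathfrak G}_k(\Phi),D_{\mathcal X}\}\Big).
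$$

Only $N$ of the $TN$ grid points carry labels. Because the marginal is common, these points form a random assignment of inputs to domains. This is enough for (3) to estimate the risk on the whole grid. Put

$$
\varepsilon_N=\Lambda\sqrt{\frac{v+u}{nT}}+LW\,\mathfrak G_{nT}(\Phi).
$$

**Theorem 4.1.** Fix $t_1,\dots,t_T$. With probability at least $1-3e^{-u}$,

$$
R_T(\hat f)-\inf_{f\in\mathcal F}R_T(f)\le C\varepsilon_N .
$$

### 4.2 Extending the Domain Specific Linear Layer to Unseen Domains

For a fixed input $x$ and any $f\in\mathcal F$, the function $t\mapsto f(t,x)$ belongs to

$$
\mathcal A=\{t\mapsto\langle w_t,z\rangle:\ w\in\mathcal H,\ \|z\|\le D_{\mathcal X}\}.
$$

This class does not depend on $\Phi$. Its members can have rank as large as $pK$, but its Gaussian complexity obeys the bound for rank $K$.

**Lemma 4.3.** On any $k$ domains, $\hat{\mathfrak G}_k(\mathcal A)\le CWD_{\mathcal X}\sqrt{v/k}$. For every $\eta>0$,

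$$
\operatorname{fat}_\eta(\mathcal A)\le Cv\min\{p,(WD_{\mathcal X}/\eta)^2\}.
$$

**Theorem 4.2.** Each of the following holds with probability at least $1-e^{-u}$ over the source domains, simultaneously for all $f\in\mathcal F$.

(a) $|R(f)-R_T(f)|\le C\Lambda\sqrt{(v+u)/T}$.

(b) If the problem is well specified, then
$$\mathcal E(f)\le64\big(R_T(f)-R_T(f^*)\big)+C\Lambda\,\frac{\sqrt p\,v\log^2(eT)+u}{T}.$$

(c) If the problem is $\beta$-smooth, then
$$\mathcal E(f)\le64\big(R_T(f)-R_T(f^*)\big)+C\beta W^2D_{\mathcal X}^2\,\frac{v\log^3(eT)+u}{T}.$$

### 4.3 Main Theorem

**Theorem 4.3.** Suppose Assumption 4.1 holds, and let $\hat f$ minimize (3). For all $n,T,p\ge1$, each of the following holds with probability at least $1-\delta$.

(a) With no further assumptions,

$$
\mathcal E(\hat f)\le CLWD_{\mathcal X}\sqrt{\frac{KdM\log(eM)+\log(4/\delta)}{T}}+CLW\,\mathfrak G_{nT}(\Phi).
$$

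(b) If the problem is well specified, then

$$
\mathcal E(\hat f)\le C\Lambda\,\frac{\sqrt p\,v\log^2(eT)+u}{T}+C\varepsilon_N .
$$

(c) If the problem is $\beta$-smooth, then

$$
\mathcal E(\hat f)\le C\beta W^2D_{\mathcal X}^2\,\frac{v\log^3(eT)+u}{T}+C\varepsilon_N .
$$

Part (a) applies to every instance covered by (1). For finite $\Phi$ we have $\mathfrak G_{nT}(\Phi)\le D_{\mathcal X}\sqrt{2\log|\Phi|/(nT)}$, so $p$ does not appear in (a) or (c) at all.

The experiments in [15] train the factorized model end to end, whereas (1) concerns a two-stage procedure. Our analysis also covers end-to-end empirical risk minimization.

**Corollary 4.1.** All three bounds of Theorem 4.3 hold for any minimizer of $\frac1N\sum_i\ell(f(\tau_i,x_i),y_i)$ over $\mathcal F$, with the additional term $C\Lambda\min\{n^{-1/2},\sqrt{pv/(nT)}\}$.

**Remark 4.1.** Some additional term is necessary for general empirical risk minimizers. Take $n=K=W=D_{\mathcal X}=1$, the absolute loss, and $y\equiv1$. Let $x$ be uniform on $[p-1]$, and let the only representation be $\phi(x)=(e_p+e_x)/\sqrt2$. Sample domains without replacement. As $p\to\infty$, the observed inputs are distinct with probability tending to one. In that case
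$$w_t=\frac1{\sqrt2}\Big(e_p+\sum_i\mathbf 1\{t=\tau_i\}e_{x_i}\Big)$$
belongs to $\mathcal H$ and fits the data exactly. Its mean absolute error tends to $1/2$, while $w_t\equiv e_p$ has error $1-1/\sqrt2<0.3$.

## 5 Lower Bound

**Theorem 5.1.** Let $\ell(a,y)=L|a-y|$. Fix an integer $1\le m<M$, put $\mu=m\lfloor d/2\rfloor$, and suppose that
$$K\mu\le T\le\mu\,d^{M-m}/2 .$$
For all $p,n\ge1$ and every integer $1\le\kappa\le nT$, there are a marginal $\mathbb P_x$ and a finite class $\Phi$ that satisfy Assumption 4.1 and $\mathfrak G_{nT}(\Phi)\le2D_{\mathcal X}\sqrt{\kappa/(nT)}$, with the following property. For every learner $\tilde f$, possibly randomized or with output outside $\mathcal F$, some well-specified problem has

$$
\mathbb E\,\mathcal E(\tilde f)\ge c\Lambda\left(\min\Big\{\sqrt{\frac{K\mu}T},\ \frac{\sqrt p\,K\mu}{T}\Big\}+\sqrt{\frac{K\mu+\kappa}{nT}}\right).
$$

The proof is in Appendix B. Taking $m=\lfloor M/2\rfloor$ gives $K\mu\ge KdM/9$ and covers $KdM\le T\le dM\sqrt D/18$.

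To compare with the upper bound, use Theorem 4.3(a,b) with $\delta=1/(2T)$. In this range $u\le Cv$, and the failure event contributes at most $\Lambda/T$ to the expectation. The two bounds therefore match within a factor $O(\log(eM)\log^2(eT))$. If $p\ge T/(KdM)$, or if $n=1$, they match within $O(\sqrt{\log(eM)})$. Taking $m=1$ extends the lower bound to $T\le D/6$, with $Kd$ in place of $KdM$.

**Remark 5.1.** In the range of Theorem 5.1, the same construction gives two further lower bounds. Both hold for every $n$ and a known representation.

1. For the squared loss, the minimax excess risk is at least $cW^2D_{\mathcal X}^2K\mu/T$. This matches the first term of Theorem 4.3(c) up to logarithmic factors when $m=\lfloor M/2\rfloor$.
2. If the input marginal may depend on the domain, the minimax excess risk for the absolute loss is at least $c\Lambda\min\{1,pK\mu/T\}$. Hence Theorem 4.3(a) is false without the common marginal.

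## 6 Conclusion

In the multiway model of [15], the number of source domains needed is governed by the complexity of one rank-$K$ tensor, however many such tensors make up the linear layer. The representation is paid for by the pooled sample alone. For well-specified Lipschitz losses, (2) is the minimax rate up to logarithmic factors in the range stated in Section 5. We leave open the exact logarithmic factors and the rates attainable in polynomial time.

## Appendix A. Proofs in Section 4

By rescaling, assume $L=W=D_{\mathcal X}=1$. The smoothness constant then becomes $\beta WD_{\mathcal X}/L$, and risks are divided by $\Lambda$. Write $\omega(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$ for the Gaussian width of a set $Y$.

### A.1 Known results used

**(F1) Polynomial thresholds** [2, Theorem 8.3]. Suppose each $P_z$ is a polynomial of degree at most $M$ on $\mathbb R^q$. Then the sets $\{z:P_z(\theta)>0\}$, for $\theta\in\mathbb R^q$, have VC dimension at most $Cq\log(eM)$.

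**(F2) Packing and covering** [18; 1; 2, Theorem 12.8]. Let $0<\eta\le1$. A class of sets of VC dimension at most $V\ge1$ has $\eta$-packing number at most $(C/\eta)^V$ in $L_1$ of any probability measure. On any $k$ points, a $[-1,1]$-valued class has an $\eta$-cover in the supremum norm whose log-cardinality is at most $C(1+\operatorname{fat}_{\eta/4})\log^2(ek/\eta)$.

**(F3) Chain rule, linear case** [22, Theorem 2]. Let $Y$ lie in the Euclidean ball of radius $r$ about the origin. Let $\mathcal L$ be a family of linear maps of operator norm at most one, such that $\omega(\{Ay:A\in\mathcal L\})\le\varrho\|y\|$ for every vector $y$. Then
$$\omega(\{Ay:A\in\mathcal L,\ y\in Y\})\le C(\omega(Y)+r\varrho).$$

**(F4) Gaussian processes** [27; 29; 31, Chapter 8]. Let $Y$ be a bounded Euclidean set with covering numbers $\mathcal N(Y,\eta)$.

- Dudley's inequality: $\omega(Y)\le C\int_0^\infty\sqrt{\log\mathcal N(Y,\eta)}\,d\eta$.
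- The majorizing measure theorem: there are $Y_k\subset Y$ with $|Y_0|=1$, $|Y_k|\le2^{2^k}$ and $\sup_{y\in Y}\sum_k2^{k/2}\operatorname{dist}(y,Y_k)\le C\omega(Y)$.
- Chevet's inequality: if $Y$ lies in the unit ball and $G$ is a standard Gaussian matrix with $k$ columns, then $\mathbb E\sup_{y\in Y}\|G^\top y\|\le C(\omega(Y)+\sqrt k)$.

**(F5) Control by two points** [28, Theorem 3.1.1]. Let $A$ have measure at least $1/2$ in a product probability space. With probability at least $1-4\cdot2^{-k}$ over $x$, there are $x',x''\in A$ such that $x_i\in\{x'_i,x''_i\}$ for all but at most $k$ coordinates.

**(F6) Permanents** [10]. For a nonnegative $N\times N$ matrix $B$ and a uniform permutation $\sigma$,
$$\mathbb E\prod_iB_{i\sigma(i)}\le\prod_i\Big(\frac1N\sum_lB_{il}^2\Big)^{1/2}.$$

**(F7) Symmetrization, contraction and bounded differences** [5; 8]. Let $z_1,\dots,z_k$ be independent, and let $\mathcal G=-\mathcal G$ be a $[-1,1]$-valued class. Let each $h_z$ be $1$-Lipschitz with $h_z(0)=0$. Then
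$$Z=\sup_{a\in\mathcal G}\Big|\frac1k\sum_i\big(h_{z_i}(a(z_i))-\mathbb Eh_{z_i}(a(z_i))\big)\Big|$$
satisfies $\mathbb EZ\le C\,\mathbb E\hat{\mathfrak G}_k(\mathcal G)$. Any function $Z$ of the $z_i$ with coordinate differences at most $2/k$, including this one, satisfies $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2/(2k)}$.

**(F8) Sampling without replacement** [19, Theorem 4; 17]. The expectation of a continuous convex function of $\sum_se_{t_s}\in\mathbb R^I$ is no larger without replacement than with replacement.

### A.2 Proof of Lemma 4.1

The set $\mathcal C$ is a symmetric cone, and we may assume it is nonzero. For fixed $g$, the inner product $\langle g,BX\rangle$ is a polynomial of degree at most $M$ in the $KdM$ factor entries of a rank-$K$ tensor $X$. By (F1), the halfspaces $\{g:\langle g,a\rangle>0\}$ with $a\in\mathcal C$ have VC dimension at most $Cv$.

For unit vectors $a,a'$, the symmetric difference of their halfspaces has Gaussian measure $\angle(a,a')/\pi\ge\|a-a'\|/\pi$. By (F2), the unit vectors in $\mathcal C$ have Euclidean covering number at most $(C/\eta)^{Cv}$ for $\eta\le2$. Dudley's inequality gives $\mathbb EZ\le C\sqrt v$. Finally, $Z$ is $1$-Lipschitz in $g$, so $\operatorname{Var}Z\le1$ by the Gaussian Poincaré inequality. ∎

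### A.3 Proof of Lemma 4.2

Let $\mathcal C$ and $Z$ be as in Lemma 4.1, where $B$ is evaluation at $t_1,\dots,t_T$. For $w\in\mathcal H$, put $a_j=(w_{t_s,j})_{s\le T}$. Then

$$
a_j\in\mathcal C,\qquad\sum_{j\le p}\|a_j\|^2\le T.\tag{4}
$$

*The bound with $\hat{\mathfrak G}_k(\Phi)$.* For $\Psi\in\mathbb R^{k\times p}$ with rows $\psi_i$, define
$$A_w\Psi=T^{-1/2}(\langle w_{t_s},\psi_i\rangle)_{s,i}.$$
This linear map has operator norm at most one. Fix $\Psi$, and let $b_j$ be the norm of its $j$th column. Ignoring zero columns, put $g^{(j)}_s=b_j^{-1}\sum_ig_{si}\Psi_{ij}$. Each $g^{(j)}$ is a standard Gaussian vector in $\mathbb R^T$, though these vectors need not be independent. By (4) and Cauchy–Schwarz,

$$
\langle g,A_w\Psi\rangle=\frac1{\sqrt T}\sum_jb_j\langle g^{(j)},a_j\rangle\le\frac1{\sqrt T}\sum_jb_j\|a_j\|Z(g^{(j)})\le\Big(\sum_jb_j^2Z(g^{(j)})^2\Big)^{1/2}.
$$

The last expression does not depend on $w$. By Lemma 4.1 and Jensen's inequality, its expectation is at most $C\sqrt v\,\|\Psi\|$.

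Apply (F3) to $Y=\{(\phi(x_i))_{i\le k}:\phi\in\Phi\}$, with $r=\sqrt k$, $\varrho=C\sqrt v$ and $\omega(Y)=k\hat{\mathfrak G}_k(\Phi)$. This gives $S\le C(\sqrt{vk}+k\hat{\mathfrak G}_k(\Phi))$.

*The bound without $\Phi$.* Let $G=(g_{si})\in\mathbb R^{T\times k}$. Since $\|\phi(x_i)\|\le1$,

$$
\sum_{s,i}g_{si}\langle w_{t_s},\phi(x_i)\rangle\le\sum_i\Big\|\sum_sg_{si}w_{t_s}\Big\|\le\sqrt k\Big(\sum_j\|G^\top a_j\|^2\Big)^{1/2}\le\sqrt{kT}\sup_{a\in\mathcal C,\,\|a\|\le1}\|G^\top a\|.
$$

Chevet's inequality and Lemma 4.1 give $S\le C(\sqrt{vk}+k)$. ∎

### A.4 Proof of Theorem 4.1

Risk differences in $\mathcal F$ are at most $2$, so we may assume $u\le N$.

Using conditional quantiles, write the label in domain $t$ as $Y(t,z)$. Here $z=(x,\xi)$, where $x\sim\mathbb P_x$ and $\xi$ is an independent uniform variable. The law of $z$ does not depend on $t$. We can therefore generate the data by drawing i.i.d. $z_1,\dots,z_N$ and an independent uniform permutation $\sigma$, and using $z_{\sigma(i)}$ for example $i$. In this proof, $x_l$ denotes the input component of $z_l$.

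The grid seminorm does not depend on $\sigma$, so neither do the sets $\mathcal F_k$ and the maps $\pi_k$. Define

$$
R_\times(f)=\frac1{N^2}\sum_{i,l\le N}\ell\big(f(\tau_i,x_l),Y(\tau_i,z_l)\big).
$$

Then $R_\times(0)=0$ and $|R_\times(f)-R_\times(f')|\le\|f-f'\|_\times$.

**Step 1: the width on the grid.** Let $S=S(x_1,\dots,x_N)$. Lemma 4.2 gives $\mathbb ES\le CN\varepsilon_N$.

As a function of the list of inputs, $S$ is nonnegative and subadditive under concatenation. By Jensen's inequality, it does not increase when inputs are deleted. Apply (F5) to $A=\{S\le2\mathbb ES\}$, with $k=\lceil\log_2(4e^u)\rceil\le Cu$. With probability at least $1-e^{-u}$, the inputs split into two sublists of members of $A$ and at most $k$ further points. Applying Lemma 4.2 to those points gives

$$
S\le4\mathbb ES+C(\sqrt{vu}+u)\le CN\varepsilon_N .
$$

The map $f\mapsto(TN)^{-1/2}(f(t_s,x_l))_{s,l}$ preserves grid distances, and its image has Gaussian width $S/\sqrt N$. On this event, the majorizing measure theorem gives

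$$
\gamma/\sqrt N\le CS/N\le C\varepsilon_N.\tag{5}
$$

**Step 2: one link of the chain.** Condition on $z_1,\dots,z_N$. Fix a level $k$ and functions $f,f'\in\mathcal F$. Put $\Delta=\|f-f'\|_\times$, $b=\Delta\sqrt{N/2^k}$, and

$$
a_{il}=\ell\big(f(\tau_i,x_l),Y(\tau_i,z_l)\big)-\ell\big(f'(\tau_i,x_l),Y(\tau_i,z_l)\big).
$$

These entries have mean $\bar a=R_\times(f)-R_\times(f')$ and mean square at most $\Delta^2$. If $\Delta=0$ they all vanish, so assume $\Delta>0$.

For every real $r$ we have $e^{\operatorname{clip}_1(r)}\le1+r+r^2$. Apply (F6) with $B_{il}=\exp(\frac12\operatorname{clip}_1(a_{il}/b))$ to obtain

$$
\mathbb E_\sigma\exp\Big(\frac1{2b}\sum_i\operatorname{clip}_b(a_{i\sigma(i)})\Big)\le\prod_i\Big(1+\frac1N\sum_l\Big(\frac{a_{il}}b+\frac{a_{il}^2}{b^2}\Big)\Big)^{1/2}\le\exp\Big(\frac N2\Big(\frac{\bar a}b+\frac{\Delta^2}{b^2}\Big)\Big).
$$

The same bound holds with $-a_{il}$ in place of $a_{il}$. By Markov's inequality, with probability at least $1-2e^{-4\cdot2^k}$,

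$$
\Big|\frac1N\sum_i\operatorname{clip}_b(a_{i\sigma(i)})-\bar a\Big|\le\frac{\Delta^2}b+\frac{8\cdot2^kb}N=9\Delta\sqrt{\frac{2^k}N}.\tag{6}
$$

**Step 3: the whole chain.** At level $k$ there are at most $4^{2^k}$ pairs $(f_k,f_{k-1})$. Thus (6) holds for all of them, at all levels, except with probability at most

$$
\sum_{k\ge k_0}2e^{-2\cdot2^k}\le e^{-2^{k_0}}\le e^{-u}.
$$

For the first link, $\|f_{k_0}\|_\times\le1$ and $2^{k_0}\le2u$. For the others,
$$\|f_k-f_{k-1}\|_\times\le\|f-\pi_kf\|_\times+\|f-\pi_{k-1}f\|_\times.$$
Also $\|f-f_{k_1}\|_\times\le\gamma2^{-k_1/2}\le\gamma/\sqrt N$. Summing (6) along the chain gives

$$
\sup_{f\in\mathcal F}|\hat R(f)-R_\times(f)|\le C(\sqrt u+\gamma)/\sqrt N.\tag{7}
$$

**Step 4: from the grid to the source risk.** Let $V=\sup_f|R_\times(f)-R_T(f)|$. Then

$$
V\le\frac1T\sum_s\sup_f\Big|\frac1N\sum_l\ell\big(f(t_s,x_l),Y(t_s,z_l)\big)-L_{t_s}(f)\Big|.
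$$

Apply (F7) to each summand, and then Lemma 4.2 with the single domain $t_s$. This gives $\mathbb EV\le C(\sqrt{v/N}+\mathfrak G_N(\Phi))$. Changing one $z_l$ changes $V$ by at most $2/N$. Hence $V\le C\varepsilon_N$ with probability at least $1-e^{-u}$.

Together with (5) and (7), this gives $\sup_f|\hat R(f)-R_T(f)|\le C\varepsilon_N$ with probability at least $1-3e^{-u}$. The theorem follows because $\hat f$ minimizes $\hat R$. ∎

### A.5 Proof of Lemma 4.3

Use the notation of (4) for the given $k$ domains. For $w\in\mathcal H$ and $\|z\|\le1$,

$$
\sum_{s\le k}g_s\langle w_{t_s},z\rangle=\sum_jz_j\langle g,a_j\rangle\le Z(g)\sum_j|z_j|\,\|a_j\|\le\sqrt k\,Z(g).
$$

Lemma 4.1 now gives the first claim.

Suppose the $k$ points are $\eta$-shattered. Choosing the function that matches the signs of $g$ shows that $\hat{\mathfrak G}_k(\mathcal A)\ge\eta\sqrt{2/\pi}$, since the thresholds contribute zero in expectation. Hence $k\le Cv/\eta^2$.

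Every member of $\mathcal A$ is also a tensor of rank at most $pK$. For such a tensor $X$, each $X_t-r$ is a polynomial of degree at most $M$ in $pKdM$ variables. By (F1), $k\le Cpv$. ∎

### A.6 Proof of Theorem 4.2

Write $U$ for the average over $I$ and $U_T$ for the average over $t_1,\dots,t_T$.

**Lemma A.1.** Let the domains be sampled with replacement. For each $t$, let $h_t:[-1,1]\to[0,2]$ be $1$-Lipschitz, and put $\mathcal B=\{t\mapsto h_t(a(t)):a\in\mathcal A\}$. For $\alpha\in\{1,2\}$, define
$$Z^{(\alpha)}=\sup_{h\in\mathcal B}\big(Uh^\alpha-64\,U_Th^\alpha\big).$$
Then

$$
\log\mathbb Ee^{TZ^{(1)}/48}\le C\sqrt p\,v\log^2(eT),\qquad\log\mathbb Ee^{TZ^{(2)}/48}\le Cv\log^3(eT).
$$

*Proof.* Let $J=\lceil\log_2(2T)\rceil$, and put $\eta_k=2^{-k}$ for $1\le k\le J$. Let $\mathcal N_k$ be the largest $\eta_k/2$-covering number of $\mathcal B$ in the supremum norm on $2T$ points. A cover of $\mathcal A$ yields a cover of $\mathcal B$. So (F2) and Lemma 4.3 give

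$$
\log\mathcal N_k\le Cv\min\{p,\eta_k^{-2}\}\log^2(eT).\tag{8}
$$

Define
$$Z_k=\sup_{h\in\mathcal B}\big(U\mathbf 1\{h>2\eta_k\}-2U_T\mathbf 1\{h>\eta_k\}\big).$$
With an independent sample $t'_1,\dots,t'_T$, Jensen's inequality gives

$$
\mathbb Ee^{TZ_k/3}\le\mathbb E\sup_h\exp\Big(\frac13\sum_s\big(\mathbf 1\{h(t'_s)>2\eta_k\}-2\cdot\mathbf 1\{h(t_s)>\eta_k\}\big)\Big).
$$

Condition on the unordered pairs $\{t_s,t'_s\}$, and fix a cover on these $2T$ points. If $\tilde h$ is the cover element for $h$, then $\chi=\mathbf 1\{\tilde h>3\eta_k/2\}$ satisfies
$$\mathbf 1\{h>2\eta_k\}\le\chi\le\mathbf 1\{h>\eta_k\}.$$
The supremum is therefore at most a sum of $\mathcal N_k$ products of the form $\prod_se^{(\chi(t'_s)-2\chi(t_s))/3}$. The orders within the pairs are independent and uniform. Each factor thus has conditional mean $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, all of which are at most one. Hence $\mathbb Ee^{TZ_k/3}\le\mathcal N_k$.

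For every number $h\in[0,2]$,

$$
h^\alpha\le4\eta_J+16\sum_k\eta_k^\alpha\mathbf 1\{h>2\eta_k\},\qquad\sum_k\eta_k^\alpha\mathbf 1\{h>\eta_k\}\le2h^\alpha .
$$

It follows that $Z^{(\alpha)}\le2/T+16\sum_k\eta_k^\alpha Z_k$. Since $\sum_k\eta_k^\alpha\le1$, Hölder's inequality gives

$$
\log\mathbb Ee^{TZ^{(\alpha)}/48}\le\frac1{24}+\sum_k\eta_k^\alpha\log\mathcal N_k .
$$

Now substitute (8), and use
$$\sum_k\eta_k\min\{p,\eta_k^{-2}\}\le C\sqrt p,\qquad\sum_k\eta_k^2\min\{p,\eta_k^{-2}\}\le J.\qquad ∎$$

*Proof of Theorem 4.2.* In each part we define a variable $Z_x$, for fixed $x$, as a supremum of affine functions of the empirical measure of the domains. We then bound $\mathbb Ee^{\lambda Z_x}$, for $\lambda>0$ and uniformly in $x$, under sampling with replacement. By (F8), the same bound holds without replacement. By Jensen's inequality, it also holds for $\bar Z=\int Z_x\,d\mathbb P_x$.

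(a) Put $r_{t,x}(a)=\mathbb E[\ell(a,y)\mid t,x]$ and

$$
Z_x=\sup_{a\in\mathcal A}\big|(U-U_T)\,[t\mapsto r_{t,x}(a(t))]\big|.
$$

By (F7) and Lemma 4.3, $\log\mathbb Ee^{\lambda Z_x}\le C\lambda\sqrt{v/T}+\lambda^2/(2T)$. The marginal is common and $f(\cdot,x)\in\mathcal A$, so $\sup_f|R(f)-R_T(f)|\le\bar Z$. Markov's inequality with $\lambda=\sqrt{2Tu}$ proves (a).

(b) Let $Z_x$ be $Z^{(1)}$ from Lemma A.1 with $h_t=\rho_{t,x}$. This function is nonnegative, $1$-Lipschitz and zero at $f^*(t,x)$, so it takes values in $[0,2]$. Integrating over $x$ gives, for every $f\in\mathcal F$,

$$
\mathcal E(f)-64\big(R_T(f)-R_T(f^*)\big)\le\bar Z .
$$

Markov's inequality with $\lambda=T/48$ proves (b).

(c) Use $Z^{(2)}$ with $h_t=\sqrt{\rho_{t,x}/\beta}$. The last display then holds with $\beta\bar Z$ on the right, and we conclude in the same way. ∎

### A.7 Proof of Theorem 4.3

The event of Theorem 4.1 and the relevant event of Theorem 4.2 hold together with probability at least $1-4e^{-u}=1-\delta$. For (a), use

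$$
\mathcal E(\hat f)\le R_T(\hat f)-\inf_fR_T(f)+2\sup_f|R(f)-R_T(f)|
$$

and $N\ge T$. For (b) and (c), substitute $R_T(\hat f)-R_T(f^*)\le C\varepsilon_N$ into Theorem 4.2. ∎

### A.8 Proof of Corollary 4.1

Fix the source domains, and consider the maps $A_w\Psi=(\langle w_{\tau_i},\psi_i\rangle)_{i\le N}$. They have operator norm at most one. Let $\Psi^{(s)}$ be the block of rows from the $s$th source domain. Maximizing separately over each $w_{t_s}$ gives

$$
\mathbb E\sup_w\langle g,A_w\Psi\rangle\le\sum_s\|\Psi^{(s)}\|\le\sqrt T\,\|\Psi\|.
$$

Alternatively, fix $j$. The vector $(w_{\tau_i,j}\Psi_{ij})_i$ is the image of a tensor of rank at most $K$ under a linear map that does not depend on $w$. Its norm is at most the norm $b_j$ of the $j$th column of $\Psi$. By Lemma 4.1, the same expectation is therefore at most $C\sqrt v\sum_jb_j\le C\sqrt{pv}\,\|\Psi\|$.

By (F3) and (F7), with probability at least $1-e^{-u}$, the empirical risk differs from $R_T$ by at most

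$$
C\Big(\mathfrak G_N(\Phi)+\sqrt{\frac{\min\{T,pv\}+u}{N}}\Big)
$$

uniformly on $\mathcal F$. Use this in place of Theorem 4.1 in Section A.7. ∎

## Appendix B. Proofs in Section 5

The construction uses two classical devices: hiding independent labels on rarely sampled sets [7; 12], and Fano's method [6; 16]. Again take $L=W=D_{\mathcal X}=1$.

We construct one family of problems for each of the three terms. All three families use the same $\mathbb P_x$ and $\Phi$. This suffices, because the largest of three numbers is at least a third of their sum.

Let $\mathbb P_x$ be uniform on $[\kappa]$. Let $\Phi$ consist of the maps $x\mapsto\sigma(x)e_1$ for $\sigma\in\{\pm1\}^\kappa$, together with the constant map
$$\phi_0=(e_1+\dots+e_{p'})/\sqrt{p'}.$$
The integer $p'\le p$ is chosen in Step 1. Grouping the examples by their input gives

$$
N\hat{\mathfrak G}_N(\Phi)\le\sum_{x\in[\kappa]}\sqrt{|\{i:x_i=x\}|}+\sqrt N\le2\sqrt{\kappa N}.
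$$

**Cells.** Let $q_0\in[d^{-(M-m)},1]$. Choose $r\in[M-m]$ with $d^{-r}\le q_0\le d^{-(r-1)}$, and put $b=\lfloor q_0d^r\rfloor$. Form cells in $I$ by fixing the first $r-1$ coordinates and restricting coordinate $r$ to one of $\lfloor d/b\rfloor$ disjoint intervals of length $b$.

This gives at least $1/(2q)$ disjoint cells, each of mass $q=bd^{-r}\in[q_0/2,q_0]$. The indicator of a cell has rank one and does not involve the last $m$ coordinates. Multiplying it by a product of functions of those individual coordinates keeps the rank at most one.

**Step 1: the term that does not involve $n$.** Take $q_0=\mu/(2T)$, which lies in $[d^{-(M-m)},1/(2K)]$. The number $J$ of cells is at least $1/(2q)\ge K$. Set $p'=\min\{p,\lfloor J/K\rfloor\}$, so that $p'\ge\min\{p,1/(4Kq)\}$. Assign $K$ cells to each of the first $p'$ coordinates, using each cell at most once.

For $t\in I$, let $e(t)\in\mathbb F_2^{dm}$ be the concatenation of the one-hot encodings of its last $m$ coordinates. For each assigned cell, draw an independent uniform $\theta\in\mathbb F_2^{dm}$. On a cell assigned to coordinate $j$, put
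$$w_t=(-1)^{\langle\theta,e(t)\rangle}e_j,$$
and put $w_t=0$ outside the assigned cells. Each coordinate of $w$ is a sum of at most $K$ rank-one tensors, and $\|w_t\|\le1$, so $w\in\mathcal H$. Use noiseless labels $y=\langle w_t,\phi_0\rangle$.

We claim that a subspace $V\subset\mathbb F_2^{dm}$ of dimension less than $\mu$ contains $e(t)$ for at most half of the points of a cell. Suppose it contains more. By averaging, in each of the last $m$ directions some coordinate line has at least $\lfloor d/2\rfloor+1$ points with $e(t)\in V$. Their differences give $\lfloor d/2\rfloor$ independent vectors of $V$, supported on the block for that direction. The $m$ blocks are disjoint, so $\dim V\ge\mu$, a contradiction.

A cell receives $Tq\le\mu/2$ source domains in expectation. With probability at least $1/2$, it receives fewer than $\mu$. In that case at least half of its points have $e(t)$ outside the span of the encodings observed in the cell. Given all the data, the label at such a point is uniform on $\{\pm1/\sqrt{p'}\}$. Every prediction there has expected error at least $1/\sqrt{p'}$.

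Summing over the $p'K$ assigned cells, and using $q\ge\mu/(4T)$, gives

$$
\mathbb E\,\mathcal E(\tilde f)\ge\frac{p'Kq}{4\sqrt{p'}}\ge\frac14\min\Big\{\sqrt p\,Kq,\ \frac{\sqrt{Kq}}2\Big\}\ge c\min\Big\{\frac{\sqrt p\,K\mu}T,\ \sqrt{\frac{K\mu}T}\Big\}.\tag{9}
$$

**Step 2: a testing bound.** Consider $J$ disjoint subsets of $I\times[\kappa]$, each of mass $q$. On each subset, suppose there are $Q\ge2$ sign patterns, any two of which disagree on at least a quarter of it. Draw $f^*$ by choosing one pattern uniformly and independently on each subset, and set $f^*=0$ elsewhere. Let $y\in\{\pm1\}$ have conditional mean $\eta f^*(t,x)$, where

$$
\eta^2=\min\Big\{1,\frac{\log Q}{8Nq}\Big\}.
$$

Then $f^*$ is a conditional median. Clipping predictions to $[-1,1]$ cannot increase the risk. On the $J$ subsets, a prediction $a\in[-1,1]$ has conditional excess risk $\eta|a-f^*(t,x)|$.

Fix one subset, and condition on the patterns on the others. As a reference law for the data, use fair labels on this subset. Under each of the $Q$ patterns, the Kullback–Leibler divergence of the data from this reference law is at most $Nq\eta^2\le(\log Q)/8$.

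Suppose a test identifies the pattern with average probability $P$. Under the reference law it succeeds with probability $1/Q$. Data processing [9] therefore gives $\operatorname{kl}(P,1/Q)\le(\log Q)/8$, where $\operatorname{kl}$ is the divergence between Bernoulli laws. On the other hand,
$$\operatorname{kl}(3/4,1/Q)\ge(\log Q)/6.$$
For $Q=2$ this is a direct calculation. For $Q\ge3$ it follows from $\operatorname{kl}(3/4,1/Q)\ge\frac34\log Q-0.57$. Hence $P<3/4$.

Apply this to the test that returns the pattern nearest to $\tilde f$ in mean absolute distance on the subset. Distinct patterns are at distance at least $1/2$. So whenever the test errs, $\tilde f$ is at distance at least $1/4$ from $f^*$ on the subset. Summing over the subsets gives

$$
\mathbb E\,\mathcal E(\tilde f)\ge Jq\eta/16.\tag{10}
$$

**Step 3: the noise term for the linear layer.** There is a set $\Sigma\subset\{\pm1\}^d$ with $|\Sigma|\ge2$ and $\log|\Sigma|\ge d/16$, whose distinct elements satisfy $|\langle\sigma,\sigma'\rangle|\le d/2$. To see this, start with the all-ones vector and a vector whose entries sum to $0$ or $1$, and extend to a maximal such set. By Hoeffding's inequality, each element excludes at most a fraction $2e^{-d/8}$ of the cube. Thus $|\Sigma|\ge\max\{2,e^{d/8}/2\}\ge e^{d/16}$.

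Take $K$ cells formed with $q_0=1/(2K)$, so that $q\in[1/(4K),1/(2K)]$. On each cell use the patterns
$$t\mapsto\prod_{l=1}^m\sigma_l(t^{(l)}),\qquad\sigma_1,\dots,\sigma_m\in\Sigma,$$
where $t^{(1)},\dots,t^{(m)}$ are the last $m$ coordinates of $t$. The correlation of two different patterns is a product over $l$, and it has absolute value at most $1/2$. So they disagree on at least a quarter of the cell.

Place the resulting tensor, of rank at most $K$, in the first coordinate of $w$, and take $\phi\equiv e_1$. Then $f^*\in\mathcal F$ and $\log Q\ge md/16\ge\mu/8$. Since $K\mu\le N$, inequality (10) gives
$$\mathbb E\,\mathcal E(\tilde f)\ge c\sqrt{K\mu/N}.$$

**Step 4: the representation term.** Take $w_t\equiv e_1$ and $\phi(x)=\sigma(x)e_1$ with $\sigma$ uniform. Apply (10) to the $\kappa$ subsets $I\times\{x\}$, with $q=1/\kappa$ and $Q=2$. This gives $\mathbb E\,\mathcal E(\tilde f)\ge c\sqrt{\kappa/N}$ and completes the proof of Theorem 5.1. ∎

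**Proof of Remark 5.1.** For the first claim, use Step 1 with $p'=1$ and the squared loss. Every undetermined point has expected squared error at least one, so the expected excess risk is at least $Kq/4\ge K\mu/(16T)$.

For the second claim, keep the linear layer of Step 1 and let $\phi$ be the identity. Let the input be $e_j$ on the cells assigned to coordinate $j$, and $0$ elsewhere. The noiseless labels on assigned cells now have magnitude one. The argument for (9) gives expected excess risk at least $p'Kq/4\ge c\min\{1,pK\mu/T\}$. ∎
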